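# A short convergence proof for adaptive tracking of non-periodic reference signals under quantized observations

Claude

*Autonomous unpublished manuscript*

**Summary.** Kong and Wang proposed a certainty equivalence controller for second-order stochastic regression systems observed through a multi-threshold quantizer. This paper gives a short, self-contained proof of their three convergence theorems for the same algorithm. The reference signal is bounded and persistently exciting, and the parameter lies in a known convex compact set of minimum phase parameters. The noise is i.i.d. with zero mean, finite variance and a known density that is bounded away from zero on a specified interval. The key observation is that two consecutive regressors form a symmetric matrix. This bounds the estimation error directly by the noise-free tracking errors, so excitation of the closed-loop input never has to be established. A telescoping sum then gives the mean square rate, from which almost sure convergence and asymptotically optimal tracking follow. The rate is $O(1/k)$ when the range of the quantizer weights exceeds an explicit level, which is at most a quarter of the level previously required.

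**Keywords:** adaptive tracking, quantized observations, stochastic approximation, convergence rate.

## 1 Introduction

A sensor with finitely many thresholds reports only the interval in which the output lies. If the plant is also unknown, these reports must serve both to identify it and to steer it. The certainty equivalence principle does this by treating the current estimate as the true parameter. The inputs then depend on the estimates, so identification results that assume bounded, exciting inputs do not apply directly.

For identification, Wang et al. [1] studied binary sensors through empirical measures, and Guo and Zhao [2] gave a recursive projection algorithm. Ke et al. [3] removed the projection for bounded, persistently exciting inputs. For tracking, Guo et al. [4] treated first-order systems, while Zhao et al. [5] and Wang et al. [6] treated higher-order systems with periodic references. Zhang and Guo [7] later allowed arbitrary bounded references and stable minimum phase linear plants. They use a Newton-type estimator, a switching controller with injected excitation and a time-averaged criterion, so their results concern a different scheme.

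The closest work is that of Kong and Wang [8], whose theorems are reproved here. For second-order systems with bounded, exciting, non-periodic references, they obtained a mean square rate, strong consistency and asymptotic optimality. Their proof is the only one known to us. Most of its length is spent on two tasks:

- Excitation is transferred from the reference to the input. This uses a filtered regressor, two time-varying shift polynomials and bounds on differences of quotients of the estimates.
- Input excitation is converted into a rate. This uses a second perturbation argument over the excitation window, followed by estimates for sums of products.

The present proof replaces both perturbation arguments by one identity. Its contributions are as follows.

i) **Model and problem.** The system, algorithm and criterion are those of [8]. The only convention made explicit is that the lower bound on the noise density is positive. This is used tacitly in [8], and consistency can fail without it (Example 2).

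ii) **Method.** The symmetry of a $2\times2$ matrix of inputs bounds the estimation error by the noise-free tracking errors (Proposition 2). These are exactly the errors that drive the descent of the estimator. The proof needs no input excitation lemma, product estimate or martingale convergence theorem.

iii) **Results.** Under Assumptions 1–5 below, all three theorems of [8] are recovered. The constant that determines the rate is multiplied by $2(h-1)\ge4$, where $h-1$ is the length of the excitation window of the reference.

Several ingredients are not new. The one-step descent inequality and the freezing of the estimate over a window are used in [8], which builds on [2]. Deducing parameter convergence from a rich reference is a classical theme [9, 10]. The symmetry used here says that two fixed scalar filters commute, and is an elementary instance of the swapping idea associated with Morse [11]. Weighting by a power of $k$ is a standard treatment of recursions of Chung's type [12].

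Sections 2 and 3 recall the problem and the algorithm. Section 4 contains the whole proof, Section 5 gives two examples, and Section 6 concludes.

**Notations.** The Euclidean norm is $\|\cdot\|$, and $I_{\{\cdot\}}$ is an indicator. Every constant hidden in $O(\cdot)$ is deterministic and independent of time. For a nonempty convex compact set $\Omega$, $\Pi_\Omega$ is the nearest-point projection onto $\Omega$. We use the standard fact that it is nonexpansive: $\|\Pi_\Omega(x)-\Pi_\Omega(x')\|\le\|x-x'\|$ for all $x,x'$ [13, Lemma 2.1].

## 2 Problem formulation

The plant is
$$
y(k)=\phi^\top(k)\theta+w(k),\qquad \phi(k)=[u(k),u(k-1)]^\top,\qquad k\ge1, \tag{1}
$$
with input $u$, initial value $u(0)=0$, noise $w$ and unknown parameter $\theta\in\mathbb R^2$. The sensor has thresholds $-\infty=C_0<C_1<\dots<C_m<C_{m+1}=+\infty$, where $m\ge1$. It returns $S(k)=p$ when $C_p<y(k)\le C_{p+1}$.

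The reference $\{y^*(k)\}_{k\ge1}$ is a known deterministic sequence, which need not be periodic.

**Assumption 1.** There is a constant $\bar y^*$ with $|y^*(k)|\le\bar y^*$ for all $k$.

**Assumption 2.** For some integer $h>2$ and some $\delta_y>0$, the vectors $\mathcal Y(i)=[y^*(i),y^*(i-1)]^\top$ satisfy
$$
\lambda_{\min}\Big(\sum_{i=k+1}^{k+h-1}\mathcal Y(i)\mathcal Y^\top(i)\Big)>\delta_y,\qquad k\ge1.
$$

The next two assumptions concern the parameter and the noise.

**Assumption 3.** A known convex compact set $\Omega\subset\mathbb R^2$ contains $\theta$. Every $v\in\Omega$ is minimum phase, that is, $|v(1)|>|v(2)|$.

By compactness we may define
$$
\bar M=\max_{v\in\Omega}\|v\|,\qquad \gamma=\min_{v\in\Omega}\big(|v(1)|-|v(2)|\big)>0.
$$

**Remark 1.** The inequality $|v(1)|>|v(2)|$ says that $v(1)+v(2)\omega\neq0$ for $|\omega|\le1$. Assumption 3 therefore follows from Assumptions 3 and 4 of [8]. The separate bounds on the two coordinates imposed there are not needed.

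**Assumption 4.** The variables $w(k)$ are i.i.d. with mean zero, variance $\sigma^2<\infty$ and known distribution function $F$.

**Problem 1.** Choose each $u(k)$ from the reference, the earlier inputs and $S(1),\dots,S(k-1)$ so as to minimize $J(k)=\mathbb E[(y(k)-y^*(k))^2]$.

For any such control, $w(k)$ is independent of $\phi(k)$, so $J(k)\ge\sigma^2$. A control is *asymptotically optimal* if $J(k)\to\sigma^2$.

## 3 Adaptive control algorithm

We write the algorithm of [8] in terms of the mean response of the sensor. Choose weights $\beta_0>\beta_1>\dots>\beta_m$, put $b=\beta_0-\beta_m$, and define
$$
\begin{aligned}
q(t)&=\beta_m+\sum_{p=1}^m(\beta_{p-1}-\beta_p)I_{\{t\le C_p\}},\\
G(x)&=\mathbb E\,q(x+w(1))=\beta_m+\sum_{p=1}^m(\beta_{p-1}-\beta_p)F(C_p-x).
\end{aligned} \tag{2}
$$
Thus $q=\beta_p$ on $(C_p,C_{p+1}]$, and both functions take values in $[\beta_m,\beta_0]$. Equivalently, $G(x)=\sum_{p=0}^m\beta_p[F(C_{p+1}-x)-F(C_p-x)]$, which is the expression used in [8].

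Start from any $\hat\theta(0)\in\Omega$ and perform the following steps for $k=1,2,\dots$

**Step 1 (Control).** Apply the input $u(k)$ that solves
$$
\phi^\top(k)\hat\theta(k-1)=y^*(k). \tag{3}
$$
It exists and is unique because the first coordinate of $\hat\theta(k-1)\in\Omega$ is nonzero.

**Step 2 (Weighted observation).** Read $S(k)$ and form $\bar S(k)=\beta_{S(k)}=q(y(k))$.

**Step 3 (Identification).** With $A(k)=G(\phi^\top(k)\hat\theta(k-1))$, set
$$
\hat\theta(k)=\Pi_\Omega\Big(\hat\theta(k-1)+\frac{\phi(k)}{k}\big(A(k)-\bar S(k)\big)\Big). \tag{4}
$$

## 4 Main results

Write
$$
\tilde\theta(k)=\hat\theta(k)-\theta,\qquad e(k)=\phi^\top(k)\tilde\theta(k-1).
$$
Then $\|\tilde\theta(k)\|\le2\bar M$. By (3), $e(k)=y^*(k)-\phi^\top(k)\theta$ is the noise-free tracking error. We begin with two propositions that hold on every sample path.

**Proposition 1.** *Under Assumptions 1 and 3, there is a deterministic constant $M$ such that, for all $k\ge1$,*
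$$
\|\phi(k)\|\le M,\qquad \|\hat\theta(k)-\hat\theta(k-1)\|\le\frac{bM}{k}. \tag{5}
$$
*One may take $M=\sqrt2\,\bar y^*/\gamma$, or any other deterministic bound on $\sup_k\|\phi(k)\|$.*

*Proof.* Suppose that $|u(k-1)|\le\bar y^*/\gamma$, as is true for $k=1$. With $v=\hat\theta(k-1)\in\Omega$, equation (3) gives
$$
|u(k)|\le\frac{\bar y^*+|v(2)|\,\bar y^*/\gamma}{|v(1)|}=\frac{\gamma+|v(2)|}{|v(1)|}\cdot\frac{\bar y^*}{\gamma}\le\frac{\bar y^*}{\gamma}.
$$
The first bound follows by induction. The second follows from the first and (4), because $|A(k)-\bar S(k)|\le b$ and $\Pi_\Omega$ is nonexpansive and fixes $\hat\theta(k-1)$. ∎

The next proposition is the central step.

**Proposition 2.** *Under Assumptions 1–3, for all $k\ge1$,*
$$
\delta_y\|\tilde\theta(k)\|^2\le2\bar M^2\sum_{i=k+1}^{k+h}e^2(i)+O(1/k). \tag{6}
$$

*Proof.* Let $k+2\le i\le k+h$. The matrix with rows $\phi^\top(i)$ and $\phi^\top(i-1)$,
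$$
H=\begin{bmatrix}u(i)&u(i-1)\\ u(i-1)&u(i-2)\end{bmatrix},
$$
is symmetric. By (5), it is bounded, and both $\hat\theta(i-1)$ and $\hat\theta(i-2)$ are within $hbM/k$ of $\hat\theta(k)$. Hence (3) and the definition of $e$ give
$$
H\hat\theta(k)=\mathcal Y(i)+O(1/k),\qquad H\tilde\theta(k)=[e(i),e(i-1)]^\top+O(1/k).
$$
The identity $\tilde\theta^\top(k)H\hat\theta(k)=\hat\theta^\top(k)H\tilde\theta(k)$ therefore reads
$$
\tilde\theta^\top(k)\mathcal Y(i)=\hat\theta^\top(k)\,[e(i),e(i-1)]^\top+O(1/k).
$$
All terms are bounded, so squaring and applying the Cauchy–Schwarz inequality yields
$$
\big(\tilde\theta^\top(k)\mathcal Y(i)\big)^2\le\bar M^2\big(e^2(i)+e^2(i-1)\big)+O(1/k).
$$
Sum over the $h-1$ values $i=k+2,\dots,k+h$. By Assumption 2, the sum on the left is at least $\delta_y\|\tilde\theta(k)\|^2$. On the right, each of $e^2(k+1),\dots,e^2(k+h)$ occurs at most twice. ∎

The last assumption uses a constant $M$ as in Proposition 1.

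**Assumption 5.** The noise has a density $f$ with $f\ge f^*>0$ on $[-D_1,D_1]$, where $D_1=\max\{|C_1|,|C_m|\}+M\bar M$.

**Theorem 1.** *Let Assumptions 1–5 hold, and put*
$$
\alpha=\frac{(\beta_0-\beta_m)f^*\delta_y}{h\bar M^2}.
$$
*Then, as $k\to\infty$,*
$$
\mathbb E\|\tilde\theta(k)\|^2=
\begin{cases}
O(1/k),&\alpha>1,\\
O((\ln k)/k),&\alpha=1,\\
O(1/k^{\alpha}),&\alpha<1.
\end{cases}
$$

*Proof.* Put $V_k=\mathbb E\|\tilde\theta(k)\|^2$. Since $\Pi_\Omega$ is nonexpansive and fixes $\theta$, equation (4) gives
$$
\|\tilde\theta(k)\|^2\le\|\tilde\theta(k-1)\|^2+\frac2k\,e(k)\big(A(k)-\bar S(k)\big)+\frac{b^2M^2}{k^2}.
$$
The numbers $\hat x=\phi^\top(k)\hat\theta(k-1)$ and $x=\phi^\top(k)\theta$ lie in $[-M\bar M,M\bar M]$, and $\hat x-x=e(k)$. Both are measurable with respect to $\mathcal F_{k-1}=\sigma\{w(s):s\le k-1\}$, of which $w(k)$ is independent. By (2) and Assumption 5,
$$
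\begin{aligned}
\mathbb E\big[e(k)(A(k)-\bar S(k))\mid\mathcal F_{k-1}\big]&=(\hat x-x)\big(G(\hat x)-G(x)\big)\\
&=-(\hat x-x)\sum_{p=1}^m(\beta_{p-1}-\beta_p)\int_{C_p-\hat x}^{C_p-x}f(t)\,dt\;\le\;-bf^*e^2(k).
\end{aligned}
$$
Consequently,
$$
V_k\le V_{k-1}-\frac{2bf^*}{k}\,\mathbb E\,e^2(k)+\frac{b^2M^2}{k^2}. \tag{7}
$$

Add (7) over the times $k+1,\dots,k+h$ and apply (6):
$$
V_{k+h}\le V_k-\frac{2bf^*}{k+h}\sum_{i=k+1}^{k+h}\mathbb E\,e^2(i)+O(k^{-2})\le\Big(1-\frac{\alpha h}{k+h}\Big)V_k+O(k^{-2}).
$$
Taylor's formula gives $1-\frac{\alpha h}{k+h}=\big(\frac{k}{k+h}\big)^\alpha+O(k^{-2})$, and $0\le V_k\le4\bar M^2$. Multiplying by $(k+h)^\alpha$, we obtain
$$
(k+h)^\alpha V_{k+h}\le k^\alpha V_k+O(k^{\alpha-2}),\qquad k\ge1.
$$
This telescopes in steps of $h$ down to an index in $\{1,\dots,h\}$, so
$$
k^\alpha V_k\le4\bar M^2h^\alpha+O\Big(\sum_{i=1}^ki^{\alpha-2}\Big).
$$
The right side is $O(k^{\alpha-1})$, $O(\ln k)$ or $O(1)$ according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. ∎

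**Remark 2.** Theorem 1 of [8] has the same three cases with $\alpha$ replaced by
$$
\alpha_0=\frac{2(\beta_0-\beta_m)\delta f^*}{h},\qquad\text{where }\delta=\frac{\delta_y}{4(h-1)\bar M^2}.
$$
Thus $\alpha=2(h-1)\alpha_0\ge4\alpha_0$. If $\alpha_0\ge1$, Theorem 1 gives $O(1/k)$. If $0<\alpha_0<1$, each of its three bounds is $O(k^{-\alpha_0})$. If one allows $f^*=0$, the assertion of [8] reduces to $V_k=O(1)$, which holds because $\Omega$ is bounded. Every case of that theorem is therefore covered.

The rate implies consistency and optimality, which are Theorems 2 and 3 of [8].

**Theorem 2.** *Under Assumptions 1–5, $\hat\theta(k)\to\theta$ in mean square and almost surely.*

*Proof.* Theorem 1 gives $\mathbb E\|\tilde\theta(k)\|^2=O(k^{-2\varepsilon})$ for some $\varepsilon>0$. This proves the first claim and implies $\mathbb E\|\tilde\theta(k)\|=O(k^{-\varepsilon})$. By (5),
$$
\mathbb E\sum_{k\ge1}\Big|\|\tilde\theta(k)\|^2-\|\tilde\theta(k-1)\|^2\Big|\le\sum_{k\ge1}\frac{bM}{k}\,\mathbb E\big[\|\tilde\theta(k)\|+\|\tilde\theta(k-1)\|\big]<\infty.
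$$
So, almost surely, $\|\tilde\theta(k)\|^2$ has absolutely summable increments and converges. By Fatou's lemma its nonnegative limit has mean zero, and hence vanishes almost surely. ∎

**Theorem 3.** *Under Assumptions 1–5, the control (3) is asymptotically optimal. More precisely,*
$$
0\le J(k)-\sigma^2\le M^2\,\mathbb E\|\tilde\theta(k-1)\|^2,
$$
*so $J(k)-\sigma^2$ satisfies the bounds of Theorem 1.*

*Proof.* By (1) and (3), $y(k)-y^*(k)=w(k)-e(k)$. Since $w(k)$ has mean zero and is independent of $e(k)$, we have $J(k)=\sigma^2+\mathbb E\,e^2(k)$. Finally, $|e(k)|\le M\|\tilde\theta(k-1)\|$. ∎

**Remark 3.** Input excitation was not used, but it follows from the same symmetry. For a unit vector $z$, run the proof of Proposition 2 with the identity $z^\top H\hat\theta(k)=\hat\theta^\top(k)Hz$, where $Hz=[\phi^\top(i)z,\phi^\top(i-1)z]^\top$. Under Assumptions 1–3 this gives
$$
\lambda_{\min}\Big(\sum_{i=k+1}^{k+h}\phi(i)\phi^\top(i)\Big)\ge\frac{\delta_y}{2\bar M^2}-O(1/k).
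$$
For large $k$ the right side exceeds the constant $\delta$ of Remark 2. This recovers Proposition 2(ii) of [8].

## 5 Examples

Both examples are exact calculations. The first illustrates the improved constant, and the second shows why Assumption 5 requires $f^*>0$.

**Example 1.** Let $\Omega=[3,4]\times[-1,1]$, so that $\bar M^2=17$ and $\gamma=2$. Let $y^*(2k-1)=0$, and let $y^*(2k)\in\{-1,1\}$ be any non-periodic sequence. Two consecutive matrices $\mathcal Y(i)\mathcal Y^\top(i)$ sum to the identity, so we may take $h=3$ and $\delta_y=0.9$. Proposition 1 allows $M=\sqrt2/2$, for which $M\bar M<3$.

With thresholds $-1,0,1$ and noise uniform on $[-4,4]$, Assumption 5 holds with $f^*=1/8$. For weights with $\beta_0-\beta_3=544$ we get $\alpha=1.2$ and $\alpha_0=0.3$. Theorem 1 gives the mean square rate $O(1/k)$, while the bound of [8] with the same constants is $O(k^{-0.3})$.

**Example 2.** Keep $\Omega$, the reference and the noise, but use the single threshold $C_1=10$. Assumptions 1–4 still hold, and the minimum of $f$ on $[-D_1,D_1]$ is zero. Since $|\phi^\top(k)v|<3$ for all $v\in\Omega$, we have $A(k)=\bar S(k)=\beta_0$, and the estimate never moves. For $\theta=[4,0]^\top$ and $\hat\theta(0)=[3,0]^\top$, it is inconsistent, and $J(2k)=\sigma^2+1/9$ for every $k$.

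## 6 Conclusion

Under Assumptions 1–5, the convergence theory of the Kong–Wang controller reduces to two inequalities. Monotonicity of the mean sensor response gives (7), by which tracking errors reduce the mean square estimation error. Symmetry of the input matrix gives (6), by which an estimation error produces tracking errors within $h$ steps. Both hold up to small remainders, and together they yield the rate, strong consistency and asymptotic optimality.

The matrix formed by $n$ consecutive regressors is symmetric for every system order $n$. The induction in Proposition 1, however, uses that the leading coefficient dominates the rest, and minimum phase does not guarantee this when $n\ge3$. Boundedness of the unmodified algorithm for general minimum phase systems of higher order, raised in [8], is not settled here.

## References

[1] L. Y. Wang, J.-F. Zhang and G. Yin, System identification using binary sensors, *IEEE Trans. Automat. Control* 48 (2003), 1892–1907.

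[2] J. Guo and Y. Zhao, Recursive projection algorithm on FIR system identification with binary-valued observations, *Automatica* 49 (2013), 3396–3401.

[3] J. Ke, Y. Wang, Y. Zhao and J.-F. Zhang, Recursive identification of binary-valued systems under uniform persistent excitations, arXiv:2212.01777.

[4] J. Guo, J.-F. Zhang and Y. Zhao, Adaptive tracking of a class of first-order systems with binary-valued observations and fixed thresholds, *J. Syst. Sci. Complex.* 25 (2012), 1041–1051.

[5] Y. Zhao, J. Guo and J.-F. Zhang, Adaptive tracking control of linear systems with binary-valued observations and periodic target, *IEEE Trans. Automat. Control* 58 (2013), 1293–1298.

[6] T. Wang, M. Hu and Y. Zhao, Adaptive tracking control of FIR systems under binary-valued observations and recursive projection identification, *IEEE Trans. Syst. Man Cybern. Syst.* 51 (2021), 5289–5299.

[7] L. Zhang and L. Guo, Adaptive tracking control with binary-valued output observations, arXiv:2411.05975.

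[8] C. Kong and Y. Wang, Adaptive tracking control for non-periodic reference signals under quantized observations, arXiv:2404.16282.

[9] B. D. O. Anderson and C. R. Johnson, Jr., Exponential convergence of adaptive identification and control algorithms, *Automatica* 18 (1982), 1–13.

[10] S. Boyd and S. S. Sastry, Necessary and sufficient conditions for parameter convergence in adaptive control, *Automatica* 22 (1986), 629–639.

[11] A. S. Morse, Global stability of parameter-adaptive control systems, *IEEE Trans. Automat. Control* 25 (1980), 433–439.

[12] K. L. Chung, On a stochastic approximation method, *Ann. Math. Statist.* 25 (1954), 463–483.

[13] P. H. Calamai and J. J. Moré, Projected gradient methods for linearly constrained problems, *Math. Programming* 39 (1987), 93–116.
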